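\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\first}{first}
\DeclareMathOperator{\cnt}{count}
\DeclareMathOperator{\Pol}{Pol}
\newcommand{\OR}{\mathrm{OR}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}

\title{Deciding whether all polymorphisms over finite alphabets are juntas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $P,Q$ be two $m$-ary predicates. Filmus showed that, under mild assumptions, all polymorphisms of $(P,Q)$ are dictators or of ``box type'' as soon as this holds for the $2$-ary ones. In the theory of promise constraint satisfaction, the role of dictators is often played by juntas, which are functions depending on a bounded number of coordinates.

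We determine, for all pairs $(P,Q)$ over finite alphabets, when every polymorphism is a junta or of box type. There are exactly two kinds of obstructions. Apart from a bounded number of parameters, the first kind depends only on the order in which symbols first appear in the input, and the second only on the number of occurrences of each symbol modulo a prime. The same holds for every minor-closed class of functions between two finite sets.

We deduce that this form of triviality is decidable. We also deduce that it is decidable whether the polymorphisms of a finite promise template have bounded essential arity, which answers a question of Larrauri.
\end{abstract}

\section{Introduction} \label{sec:introduction}

When can a polymorphism depend on arbitrarily many coordinates? Arrow's theorem and its descendants identify predicates whose polymorphisms are, up to degenerate cases, dictators. Filmus~\cite{Filmus26,Filmus26b,Filmus26c} developed a general theory of such results which does not assume unanimity. We work in the setting of~\cite{Filmus26c}, except that \emph{all alphabets in this paper are finite} (and non-empty).

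\begin{definition}[Relation pair]
Let $\Sigma = \Sigma_1 \times \cdots \times \Sigma_m$ and $\Delta = \Delta_1 \times \cdots \times \Delta_m$. A relation pair consists of predicates $P \subseteq \Sigma$ and $Q \subseteq \Delta$.

We identify a tuple $(f_1,\dots,f_m)$, where $f_i\colon \Sigma_i^n \to \Delta_i$, with the function $f\colon \Sigma^n \to \Delta$ which takes $n$ rows and applies $f_i$ to the $i$th column. The tuple is a \emph{polymorphism} of $(P,Q)$ if $f(P^n) \subseteq Q$.
\end{definition}

The paper~\cite{Filmus26c} considers a polymorphism trivial if it is a dictator from a prescribed family, or if $\im f_1 \times \cdots \times \im f_m \subseteq Q$. Its first result is that when $P$ has full projections and $|\Sigma_i| \ge 2$, it is enough to test triviality on $2$-ary polymorphisms. Its second result lowers the arity to~$1$, up to two explicit obstructions. This requires further assumptions, among them that $P \subseteq Q$ range over the same alphabets, and an example shows that the result can fail when the alphabets differ.

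For promise problems, dictators are too narrow a class. Austrin, Guruswami and H{\aa}stad~\cite{AGH17} proved that $(2+\epsilon)$-SAT is NP-hard by showing that its polymorphisms are \emph{juntas}. More generally, a finite promise CSP is NP-hard whenever its polymorphisms are non-constant and depend on a bounded number of coordinates~\cite{BBKO21}. This suggests the following notion.

\begin{definition}[Junta-triviality] \label{def:trivial}
A relation pair $(P,Q)$ is \emph{junta-trivial} if there exists $K$ such that every polymorphism $f$, of any arity, has one of the following types:
\begin{description}
\item[Junta type] $f$ depends on at most $K$ of its coordinates (rows).
\item[Box type] $\im f \subseteq Q$, that is, $\im f_1 \times \cdots \times \im f_m \subseteq Q$.
\end{description}
\end{definition}

For a given $K$, this condition can be tested by inspecting polymorphisms of bounded arity. The difficulty is that $K$ is not given, and so it is not clear that failure has any finite witness. Indeed, Larrauri~\cite{Larrauri25} showed that many similar properties are undecidable, such as having weak near-unanimity polymorphisms of all arities, or cyclic polymorphisms of infinitely many prime arities. He asked whether one can decide if all polymorphisms of a finite promise template are juntas.

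We show that failure always has a finite witness, of one of two forms. For a word $x \in \Sigma^n$, let $\first(x)$ be the word obtained by keeping only the first occurrence of each symbol; for example, $\first(bbabca) = bac$. Let $\cnt_p(x) \in \mathbb{Z}_p^\Sigma$ record the number of occurrences of each symbol modulo~$p$.

\begin{definition}[Obstructions] \label{def:obstruction}
Let $s \ge 0$, and let $F_n\colon \Sigma^s \times \Sigma^n \to \Delta$ be an $(s+n)$-ary polymorphism for each $n \ge 1$. We call the first $s$ coordinates \emph{parameters}. Suppose that $F_2$ depends on its last coordinate and is not of box type. The sequence $(F_n)$ is an \emph{obstruction} if it has one of the following forms, for a function $g$ which does not depend on $n$:
\begin{description}
\item[Priority obstruction] $F_n(y;x) = g(y,\first(x))$.
\item[Modular obstruction] $F_n(y;x) = g(y,\cnt_p(x))$, where the \emph{modulus} $p$ is a prime.
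\end{description}
\end{definition}

Our first main result is a characterization of junta-triviality. It makes no assumption on $P$ and $Q$ beyond finiteness.

\begin{theorem} \label{thm:main-obstructions}
A relation pair over finite alphabets is junta-trivial iff it has neither a priority obstruction nor a modular obstruction.
\end{theorem}

To get a feeling for priority obstructions, suppose that all $\Sigma_i$ are Boolean. Then each component of $F_n$ sees its own parameters, the first bit of its column, and the AND and the OR of that column. The unit witness obstruction and the generalized upset obstruction of~\cite{Filmus26c} both give rise to priority obstructions without parameters, and so does the example with differing alphabets mentioned above. In each case, we replace the binary AND or OR by an $n$-ary one. Over larger alphabets the order of appearance matters, as in a serial dictatorship which outputs the first vote that is not an abstention.

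There are infinitely many primes, and so Theorem~\ref{thm:main-obstructions} leaves infinitely many candidates. Our second main result cuts these down to a finite list.

\begin{theorem} \label{thm:main-decidable}
There is a computable function $L$ such that every relation pair over finite alphabets which is not junta-trivial has an obstruction with $|\Sigma|^2$ parameters which is either a priority obstruction or a modular obstruction of modulus at most $L(|\Sigma|,|\Delta|)$.

Moreover, there is an algorithm which decides whether a given relation pair over finite alphabets is junta-trivial, and if so, finds the smallest possible $K$.
\end{theorem}

Our proofs apply equally to the standard, uni-sorted setting. Here $\bA,\bB$ are finite relational structures with the same finite signature, and $\Pol(\bA,\bB)$ consists of all homomorphisms $\bA^n \to \bB$. It has \emph{bounded essential arity} if for some $K$, all its members depend on at most $K$ coordinates. Obstructions are defined as before, with $\Sigma,\Delta$ the domains of $\bA,\bB$, and without the condition on box type. The following theorem answers Larrauri's question.

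\begin{theorem} \label{thm:main-templates}
Let $\bA,\bB$ be finite relational structures with the same finite signature. Then $\Pol(\bA,\bB)$ has bounded essential arity iff it contains neither a priority obstruction nor a modular obstruction. Given $\bA$ and $\bB$, it is decidable whether this is the case.
\end{theorem}

The function $L$ comes from Ramsey theory, and the algorithms are far from efficient. We also stress that Theorem~\ref{thm:main-templates} concerns $\Pol(\bA,\bB)$ itself. We make no claim about the existence of a minion homomorphism from $\Pol(\bA,\bB)$ to some minion of bounded essential arity.

\paragraph{Remark} Both kinds of obstructions, and all primes, are needed even when $P = Q$.

First, let $P = Q = \{(a,b,c) \in \mathbb{Z}_p^3 : a+b+c = 0\}$. The sum $x_1 + \cdots + x_n$ is a modular obstruction of modulus~$p$. In any polymorphism, the three components are the same linear form up to additive constants. Given any obstruction, let $w \neq 0$ be the coefficient of $x_2$ in $F_2$. A priority obstruction satisfies $F_3(y;aba) = F_3(y;aab) = F_3(y;abb) = F_2(y;ab)$, which gives the contradiction $2w = w$. In a modular obstruction of modulus $q$, all of $x_1,\dots,x_{q+2}$ have coefficient $w$ in $F_{q+2}$, and $F_{q+2}(y;aab^q) = F_2(y;aa)$. Hence $qw = 0$ and $q = p$.

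Second, let $P = Q$ consist of the vectors in $\{0,1\}^3$ whose weight is not $2$. By~\cite[Theorem 1.6]{Filmus26}, a polymorphism which is not of box type applies the same conjunction to all columns. The conjunctions $x_1 \wedge \cdots \wedge x_n$ form a priority obstruction. There is no modular obstruction, since $F_{p+2}$ would be a conjunction involving all $x_j$ whose value on the all-ones input is unchanged when $p$ of the $x_j$ are set to zero.

\paragraph{Related work} Tests of bounded arity for the existence of non-dictatorial polymorphisms also appear in~\cite{SX15,CL17}. Kearnes and Kiss~\cite{KK99} described the finite algebras whose term operations have bounded essential arity. Their theory relies on composition, which is not available for relation pairs.

Several ideas in our proofs have precedents. Hodes and Specker~\cite{HS68} found large subfunctions depending only on an OR and a parity, under the assumption of linear formula size. Languages with a neutral letter were studied using Ramsey theory by Chattopadhyay et al.~\cite{CKKSTT07}. The use of iterated commutators to compute conjunctions is familiar from the work of Barrington, Straubing and Th\'erien~\cite{BST90}. Finally, excluding a large OR is a finitary form of the $\mathrm{IP}_r^*$-recurrence which Bergelson and Leibman~\cite{BL18} relate to nilpotent dynamics.

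\paragraph{Paper organization} Section~\ref{sec:prel} sets up a framework covering both settings, and recalls the results that we use. Theorem~\ref{thm:main-obstructions} is proved in Section~\ref{sec:obstructions}. Theorems~\ref{thm:main-decidable} and~\ref{thm:main-templates} are proved in Section~\ref{sec:finite}, and a version with certificates in place of boxes is derived in Section~\ref{sec:certificate}.

\section{Preliminary results} \label{sec:prel}

This section has two purposes:
\begin{itemize}
\item We isolate the two properties of polymorphisms that we need: they are closed under minors, and they can be recognized from their minors of bounded arity.
\item We state the results from Ramsey theory and Boolean function analysis used in the proofs.
\end{itemize}

Let $\Sigma,\Delta$ be finite sets. A \emph{minor} of $f\colon \Sigma^n \to \Delta$ is a function of the form $(x_1,\dots,x_{n'}) \mapsto f(x_{\pi(1)},\dots,x_{\pi(n)})$, where $\pi\colon [n] \to [n']$. A \emph{minion} is a class $\cM$ of functions $\Sigma^n \to \Delta$, of varying arity $n \ge 1$, which is closed under taking minors. It is \emph{$r$-determined} if every function outside $\cM$ has a minor of arity at most $r$ outside $\cM$.

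Definitions~\ref{def:trivial} and~\ref{def:obstruction} make sense for any minion $\cM$ and any set $Q \subseteq \Delta$: ``polymorphism'' means a member of $\cM$, and ``box type'' means $\im f \subseteq Q$. When $Q = \emptyset$ no function is of box type, and junta-triviality is the same as bounded essential arity.

Given points $u^1,\dots,u^j \in \Sigma^n$, we \emph{collapse $f$ along these points} by identifying coordinates $i,i'$ whenever $u^h_i = u^h_{i'}$ for all $h$. The result is a minor of arity at most $|\Sigma|^j$, and each $u^h$ corresponds to an input on which this minor takes the value $f(u^h)$.

\begin{lemma} \label{lem:determined}
The polymorphisms of a relation pair form a $|\Sigma|^2$-determined minion. If $r \ge 1$ and every relation of $\bA$ has at most $r$ tuples, then $\Pol(\bA,\bB)$ is an $r$-determined minion.
\end{lemma}
\begin{proof}
Closure under minors is immediate. A function $f\colon \Sigma^n \to \Delta$ is a polymorphism of $(P,Q)$ iff $f(x)_i = f(x')_i$ whenever $x,x'$ have the same $i$th column, and $f(x) \in Q$ whenever $x \in P^n$. A violation involves at most two points, and survives collapsing $f$ along them.

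A function outside $\Pol(\bA,\bB)$ fails on some sequence of $n$ tuples from a relation of $\bA$. The failure survives identifying the coordinates which receive equal tuples.
\end{proof}

Besides Ramsey's theorem for hypergraphs, we use two partition theorems. A surjection $\pi\colon [N] \to [n]$ is \emph{rigid} if $\min \pi^{-1}(1) < \cdots < \min \pi^{-1}(n)$. A composition of rigid surjections is rigid.

\begin{theorem}[Graham--Rothschild \cite{GR71}] \label{thm:GR}
For all $n,C$ there exists $N$ with the following property. If all rigid surjections $[N] \to [j]$, for $j \le n$, are colored with $C$ colors, then there is a rigid surjection $\pi\colon [N] \to [n]$ such that for rigid surjections $\rho\colon [n] \to [j]$, the color of $\rho \circ \pi$ depends only on~$j$.
\end{theorem}

The theorem is usually stated for a single $j$. The form above follows by applying it once for each $j$.

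\begin{theorem}[Finite unions theorem, see \cite{GRS90}] \label{thm:unions}
For all $k,C$ there exists $R$ with the following property. If the non-empty subsets of $[R]$ are colored with $C$ colors, then there are disjoint non-empty sets $S_1,\dots,S_k \subseteq [R]$ all of whose non-empty unions have the same color.
\end{theorem}

Suitable values of $N$ and $R$ can be computed by exhaustive search.

The \emph{sensitivity} of $f$ is the maximum, over all inputs $u$, of the number of coordinates $i$ such that some change of $u_i$ alone changes the value of $f$. Simon~\cite{Simon82} proved that a function $\{0,1\}^n \to \{0,1\}$ which depends on all its coordinates has sensitivity $\Omega(\log n)$. We need the following consequence.

\begin{lemma} \label{lem:simon}
The number of coordinates on which $f\colon \Sigma^n \to \Delta$ depends is bounded in terms of $|\Sigma|$, $|\Delta|$ and the sensitivity of $f$.
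\end{lemma}
\begin{proof}
Fix a surjection $e\colon \{0,1\}^\ell \to \Sigma$. For $\delta \in \Delta$, let $f_\delta\colon \{0,1\}^{\ell n} \to \{0,1\}$ indicate whether $f(e(z_1),\dots,e(z_n)) = \delta$. The sensitivity of $f_\delta$ is at most $\ell$ times that of $f$, and so by Simon's theorem, $f_\delta$ depends on boundedly many bits. If $f$ depends on coordinate $i$, then some $f_\delta$ depends on a bit of $z_i$.
\end{proof}

\section{Reduction to two obstructions} \label{sec:obstructions}

In this section we prove the following theorem. Its first part contains Theorem~\ref{thm:main-obstructions}.

\begin{theorem} \label{thm:general}
Let $\cM$ be a minion over finite sets $\Sigma,\Delta$, and let $Q \subseteq \Delta$.
\begin{enumerate}[(a)]
\item $\cM$ is junta-trivial iff it has neither a priority obstruction nor a modular obstruction.
\item If $\cM$ is $r$-determined and not junta-trivial, then it has a priority obstruction or a modular obstruction of modulus at most $L$, where $L$ can be computed from $|\Sigma|,|\Delta|,r$.
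\end{enumerate}
\end{theorem}

We first check that an obstruction $(F_n)$ rules out junta-triviality. Let $n \ge 2$, where in the modular case we require $n \equiv 2 \pmod p$. For all $y,a,b$,
\[
 F_n(y; a \cdots a\, b\, a \cdots a) = F_2(y;ab),
\]
where $b$ occupies any position other than the first. Thus $\im F_n \supseteq \im F_2$, and $F_n$ is not of box type. Since $F_2$ depends on its last coordinate, $F_2(y;aa) \neq F_2(y;ab)$ for some $y,a,b$. Hence $F_n$ depends on each of $x_2,\dots,x_n$.

The converse is organized around the following notion.

\begin{definition}[Cubes]
A \emph{$k$-cube} in $\Sigma^n$ is a map $c\colon \{0,1\}^k \to \Sigma^n$ in which each of the $n$ output coordinates depends on at most one of the $k$ bits.

A function $f\colon \Sigma^n \to \Delta$ \emph{contains $\OR_k$} if for some $k$-cube $c$, the function $f \circ c$ is constant on $\{0,1\}^k \setminus \{\mathbf{0}\}$ and takes a different value at $\mathbf{0}$. Otherwise $f$ is \emph{$\OR_k$-free}.
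\end{definition}

The definition applies in particular to the alphabet $\{0,1\}$. Since cubes compose, the composition of an $\OR_k$-free function with a cube of any dimension is $\OR_k$-free.

The rest of the proof proceeds as follows:
\begin{itemize}
\item If members of $\cM$ which are not of box type contain arbitrarily large ORs, then we find a priority obstruction. The point is that an OR remains an OR when its variables are identified, and so it survives the Graham--Rothschild theorem.
\item Otherwise, identifying variables could destroy the dependence on them, as it does for parity. We use Ramsey's theorem instead, and obtain a function on words which has a neutral letter.
\item The absence of large ORs forces words to behave as elements of nilpotent groups of bounded exponent. A suitable commutator then yields a modular obstruction.
\end{itemize}

We begin with the first step.

\begin{lemma} \label{lem:priority}
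Suppose that for every $k$, some member of $\cM$ which is not of box type contains $\OR_k$. Then $\cM$ has a priority obstruction.

If $\cM$ is $r$-determined, then it is enough to assume this for a single value of $k$, which can be computed from $|\Sigma|,|\Delta|,r$.
\end{lemma}
\begin{proof}
The assumption implies that $|\Sigma| \ge 2$. Different coordinates controlled by the same bit of a cube can switch between different pairs of symbols, and so we cannot replace them by a single variable. We therefore work at first with tuples of variables, and pass to single variables at the end.

Let $t = |\Sigma|^3$, and let $\Lambda = \Sigma^t$, with components indexed by triples $\tau = (\tau_1,\tau_2,\tau_3) \in \Sigma^3$. We refer to elements of $\Lambda$ as \emph{letters}. Define letters $a,b,v$ by $a_\tau = \tau_1$, $b_\tau = \tau_2$ and $v_\tau = \tau_3$. We view a function $G\colon \Lambda \times \Lambda^n \to \Delta$ as a function of $t(1+n)$ variables over $\Sigma$, and call it \emph{good} if
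\begin{enumerate}[(i)]
\item $G \in \cM$.
\item $G(v;v\cdots v) \notin Q$.
\item $G(a;x) \neq G(a;a \cdots a)$ for all $x \in \{a,b\}^n$ other than $a \cdots a$.
\end{enumerate}

\paragraph{Finding a good function}
Let $f \in \cM$ contain $\OR_k$, as witnessed by a cube $c$, and let $u$ satisfy $f(u) \notin Q$. Assign to each coordinate $i$ of $f$ the triple $\tau(i) = (c(\mathbf{0})_i, c(\mathbf{1})_i, u_i)$. Define a minor $G(y;x_1 \cdots x_k)$ of $f$ as follows. If coordinate $i$ is constant on the cube, substitute $y_{\tau(i)}$ for it. If it depends on the $j$th bit, substitute $(x_j)_{\tau(i)}$.

Then $G(v;v \cdots v) = f(u)$. For $x \in \{a,b\}^k$ we have $G(a;x) = f(c(\omega))$, where $\omega_j = 1$ iff $x_j = b$. Hence $G$ is good. Moreover, for every surjection $\pi\colon [k] \to [n]$, the function
\[
 G^\pi(y;x_1 \cdots x_n) = G(y;x_{\pi(1)} \cdots x_{\pi(k)})
\]
is also good.

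\paragraph{Applying the Graham--Rothschild theorem}
Fix $n \ge |\Lambda|$. Color each rigid surjection $\rho\colon [k] \to [j]$, where $j \le n$, by the function $G^\rho$. The number of colors is bounded in terms of $|\Sigma|,|\Delta|,n$. Taking $k$ to be the number provided by Theorem~\ref{thm:GR}, we obtain a good function $H = G^\pi$ on $\Lambda \times \Lambda^n$ and functions $H_1,\dots,H_n$ such that $H^\rho = H_j$ for every rigid surjection $\rho\colon [n] \to [j]$.

If $x \in \Lambda^n$ and $\first(x) = \ell_1 \cdots \ell_j$, then $x_i = \ell_{\rho(i)}$ for a rigid surjection $\rho$, and so $H(y;x) = H_j(y;\ell_1 \cdots \ell_j)$. Thus $H(y;x) = g(y,\first(x))$ for some function $g$. Since $n \ge |\Lambda|$, the second argument of $g$ ranges over all non-empty words without repeated letters. We can therefore define
\[
 \Psi(y;x) = g(y,\first(x))
\]
for all non-empty words $x$ over $\Lambda$. Let $\Psi_{n'}$ be the restriction of $\Psi$ to words of length $n'$. For $n' \le n$, repeating the last letter shows that $\Psi_{n'}$ is a minor of $\Psi_n = H$, and so belongs to $\cM$.

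We claim that we can arrange for \emph{all} $\Psi_{n'}$ to belong to $\cM$:
\begin{itemize}
\item Suppose that the assumption holds for every $k$. Then the construction can be carried out for every $n \ge |\Lambda|$. There are finitely many possible functions $g$, and we choose one which arises for infinitely many $n$.
\item Suppose that $\cM$ is $r$-determined. We take $n = \max(|\Lambda|,r^t)$, which determines $k$. A minor of $\Psi_{n'}$ of arity at most $r$ substitutes for each $x_j$ one of at most $r^t$ tuples of variables. Deleting each $x_j$ which receives the same tuple as an earlier one does not change the minor. It is therefore a minor of some $\Psi_{n''}$ with $n'' \le n$, and belongs to $\cM$. Hence $\Psi_{n'} \in \cM$.
\end{itemize}
Since $H$ is good, $\Psi(v;v) \notin Q$ and $\Psi(a;ab) \neq \Psi(a;a)$.

\paragraph{Passing to single variables}
Call a letter $e$ \emph{invisible} if $\Psi(a;a \lambda e \mu) = \Psi(a; a\lambda\mu)$ for all (possibly empty) words $\lambda,\mu$ over $\Lambda$. The letter $a$ is invisible, and $b$ is not. Moving from $a$ to $b$ one component at a time, we find letters $e,e'$, differing in a single component $\tau$, such that $e$ is invisible and $e'$ is not. Let $\lambda_0,\mu_0$ witness that $e'$ is not invisible. Then
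\begin{equation} \label{eq:visible}
 \Psi(a; a\lambda_0\, e e\, \mu_0) = \Psi(a; a\lambda_0\mu_0) \neq \Psi(a; a\lambda_0\, e' \mu_0) = \Psi(a; a\lambda_0\, e e' \mu_0).
\end{equation}

For $z \in \Lambda$ and $\sigma \in \Sigma$, let $z[\sigma]$ be the letter obtained from $z$ by setting component $\tau$ to $\sigma$. For $x \in \Sigma^n$, where now $n \ge 1$ is arbitrary, define
\[
 F_n(y,z,\lambda,\mu;x) = \Psi(y; \lambda\, z[x_1] \cdots z[x_n]\, \mu).
\]
The parameters are the components of the letters $y,z$ and of the words $\lambda,\mu$, whose lengths are $1+|\lambda_0|$ and $|\mu_0|$.

Each $F_n$ is a minor of some $\Psi_{n'}$, and so belongs to $\cM$. Its value is determined by the parameters and $\first(x)$, independently of $n$. By~\eqref{eq:visible}, $F_2$ depends on its last coordinate. Setting all letters to $v$ and $x_1 = x_2 = v_\tau$ gives the value $\Psi(v;v) \notin Q$, and so $F_2$ is not of box type. Thus $(F_n)$ is a priority obstruction.
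\end{proof}

The second step makes no assumption about ORs. From now on words are over $\Sigma$, and $\varepsilon$ is the empty word.

\begin{lemma} \label{lem:neutral}
Suppose that $\cM$ is not junta-trivial. Then there exist $s \ge 1$, an index $\ast \in [s]$, and a function $\Psi\colon \Sigma^s \times \bigcup_{n \ge 0} \Sigma^n \to \Delta$ satisfying the following properties:
\begin{enumerate}[(i)]
\item For each $n \ge 0$, the restriction $\Psi_n$ of $\Psi$ to words of length $n$ belongs to $\cM$.
\item The symbol $y_\ast$ is neutral: $\Psi(y;\lambda y_\ast \mu) = \Psi(y;\lambda\mu)$ for all $y$ and all words $\lambda,\mu$.
\item $\Psi(v;\varepsilon) \notin Q$ for some $v \in \Sigma^s$.
\item $\Psi(u;b) \neq \Psi(u;\varepsilon)$ for some $u \in \Sigma^s$ and $b \in \Sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:simon}, the members of $\cM$ which are not of box type have unbounded sensitivity. By the pigeonhole principle, for every $N$ we can thus find $f \in \cM$, inputs $u',v'$ with $f(v') \notin Q$, symbols $a,b,d$, and $N$ coordinates $i$ such that $u'_i = a$, $v'_i = d$, and changing $u'_i$ to $b$ changes $f(u')$. Since there are finitely many triples $(a,b,d)$, a single triple works for all $N$.

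We use $s = |\Sigma|^2$ parameters, indexed by pairs of symbols, and let $\ast$ be the index $(a,d)$. Let $u,v \in \Sigma^s$ assign to each pair its first and second entry, respectively. Name the $N$ chosen coordinates $x_1,\dots,x_N$, and substitute $y_{(u'_i,v'_i)}$ for every other coordinate $i$. The resulting minor $G(y;x)$ satisfies
\[
 G(v;v_\ast \cdots v_\ast) \notin Q, \qquad G(u;u_\ast \cdots u_\ast\, b\, u_\ast \cdots u_\ast) \neq G(u;u_\ast \cdots u_\ast),
\]
for every position of $b$.

For $S \subseteq [N]$, let $G_S(y;x_1 \cdots x_{|S|})$ be the minor of $G$ which places $x_1,\dots,x_{|S|}$ at the positions of $S$, in order, and $y_\ast$ at the remaining positions. Given $n \ge 1$, Ramsey's theorem shows that for large enough $N$ there is a set $T \subseteq [N]$ of size $n$ such that for $S \subseteq T$, the function $G_S$ depends only on $|S|$. Denote it by $\Psi_{|S|}$.

The functions $\Psi_0,\dots,\Psi_n$ satisfy all four properties for words of length at most $n$. Indeed, substituting $y_\ast$ for one of the $x_j$ in $G_S$ amounts to removing an element from $S$, which gives~(ii), and the display gives~(iii) and~(iv). There are finitely many choices for each $\Psi_j$, and so K\H{o}nig's lemma provides an infinite sequence.
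\end{proof}

For the third step, we need to know that symmetric functions without large ORs are periodic. Given $k$, let $R$ be the number provided by Theorem~\ref{thm:unions} for $k$ sets and $|\Delta|^2$ colors, and let
\[
 L_k = |\Delta|^R.
\]
We write $|\omega|$ for the Hamming weight of $\omega \in \{0,1\}^n$.

\begin{lemma} \label{lem:periodic}
Let $h\colon \{0,1,2,\dots\} \to \Delta$. Suppose that for every $n$, the function $\omega \mapsto h(|\omega|)$ on $\{0,1\}^n$ is $\OR_k$-free. Then there exists $1 \le q \le L_k$ such that $h(i+q) = h(i)$ for all $i \ge 0$.
\end{lemma}
\begin{proof}
Among the $L_k+1$ windows of length $R$ starting at $0,\dots,L_k$, two carry the same values. Thus there are $i_0 \ge 0$ and $1 \le q \le L_k$ such that $h(i) = h(i+q)$ for all $i$ in $W = \{i_0,\dots,i_0+R-1\}$. Let $\theta(i) = (h(i),h(i+q))$.

Suppose that $i \notin W$. Let $\eta = 1$ if $i < i_0$, and $\eta = -1$ if $i \ge i_0+R$. Color each non-empty $S \subseteq [R]$ by $\theta(i+\eta|S|)$, noting that $i + \eta|S| \ge 0$. Theorem~\ref{thm:unions} gives disjoint non-empty sets $S_1,\dots,S_k$ such that
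\[
 \omega \mapsto \theta\Bigl(i + \eta \sum_{j=1}^k \omega_j |S_j|\Bigr)
\]
is constant on $\{0,1\}^k \setminus \{\mathbf{0}\}$. Each of the two components of this map is the composition of $h(|\cdot|)$ with a $k$-cube, in which the $j$th bit flips $|S_j|$ coordinates. By assumption, the map must take the same value at $\mathbf{0}$. In particular, $\theta(i) = \theta(i + \eta|S_1|)$.

We can thus move from $i$ towards $W$, by a step of length between $1$ and $R$, without changing $\theta$. Such a step cannot jump over $W$. Repeating the argument, we find that $\theta(i) = \theta(i')$ for some $i' \in W$, and so $h(i) = h(i+q)$.
\end{proof}

We can now construct the modular obstruction.

\begin{lemma} \label{lem:modular}
Suppose that $\cM$ is not junta-trivial, and that all members of $\cM$ which are not of box type are $\OR_k$-free. Then $\cM$ has a modular obstruction of modulus at most $L_k$.
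\end{lemma}
\begin{proof}
Let $\Psi$ be given by Lemma~\ref{lem:neutral}. Properties (ii) and (iii) show that no $\Psi_n$ is of box type, and so all of them are $\OR_k$-free.

For $y \in \Sigma^s$, call two words $w,w'$ \emph{$y$-equivalent} if $\Psi(y;\lambda w \mu) = \Psi(y;\lambda w' \mu)$ for all words $\lambda,\mu$. This relation respects concatenation, and so its classes form a monoid $\Gamma_y$, generated by the symbols of $\Sigma$. The symbol $y_\ast$ represents the identity.

\paragraph{\boldmath Each $\Gamma_y$ is a group}
Fix $y$ and words $\lambda,w,\mu$, and let $h(i) = \Psi(y;\lambda w^i \mu)$. Put $w_1 = w$, and let $w_0$ consist of $|w|$ copies of $y_\ast$. For $\omega \in \{0,1\}^n$,
\[
 h(|\omega|) = \Psi(y; \lambda\, w_{\omega_1} \cdots w_{\omega_n}\, \mu).
\]
The right-hand side is the composition of some $\Psi_{n'}$ with an $n$-cube, and so is $\OR_k$-free. By Lemma~\ref{lem:periodic}, $h(M) = h(0)$ for $M = L_k!$. Since $\lambda,\mu$ were arbitrary, $w^M = 1$ in $\Gamma_y$. Hence $\Gamma_y$ is a group whose exponent divides $M$.

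\paragraph{Long commutators vanish}
Define words $c_j$ in the variables $z_1,\dots,z_j$ by
\[
 c_1 = z_1, \qquad c_{j+1} = c_j\, z_{j+1}\, c_j^{M-1} z_{j+1}^{M-1}.
\]
When we substitute symbols for the variables, $c_{j+1}$ evaluates in $\Gamma_y$ to the commutator of $c_j$ and $z_{j+1}$. In particular, $c_j$ evaluates to the identity if any of $z_1,\dots,z_j$ equals $y_\ast$.

Say that a word in the variables \emph{vanishes} if it evaluates to the identity of $\Gamma_y$ for every $y$ and every substitution of symbols for the variables. By property~(iv), $c_1$ does not vanish.

On the other hand, $c_k$ does vanish. To see this, fix $y$, symbols $z_1,\dots,z_k$, and words $\lambda,\mu$. For $\omega \in \{0,1\}^k$, let $z^\omega$ be obtained from $z$ by replacing $z_i$ with $y_\ast$ whenever $\omega_i = 1$. The map $\omega \mapsto (y; \lambda\, c_k(z^\omega)\, \mu)$ is a $k$-cube, on which $\Psi$ takes the value $\Psi(y;\lambda\mu)$ at all $\omega \neq \mathbf{0}$. By $\OR_k$-freeness, it takes the same value at $\mathbf{0}$. Since $\lambda,\mu$ were arbitrary, $c_k(z) = 1$ in $\Gamma_y$.

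\paragraph{Finding the prime}
Choose $j$ such that $c_{j+1}$ vanishes and $c_j$ does not. Every value of $c_j$ in $\Gamma_y$ commutes with all symbols, and so is central. Let $e$ be the least positive integer such that $c_j^e$ vanishes. Then $e > 1$, and $e$ divides $M$. Let $p$ be a prime factor of $e$. Since $p$ divides $L_k!$, we have $p \le L_k$.

Let $w(x,z) = c_j^{e/p}$, where we write $x$ for the variable $z_1$ and $z$ for $(z_2,\dots,z_j)$. We record three properties of this word:
\begin{itemize}
\item Every value of $w$ in $\Gamma_y$ is central, and has order dividing $p$.
\item $w(y_\ast,z) = 1$ in $\Gamma_y$, for all $y,z$.
\item $w$ does not vanish. Thus $\Psi(y^0;\lambda_0\, w(b_0,z^0)\, \mu_0) \neq \Psi(y^0;\lambda_0\mu_0)$ for some $y^0,z^0,b_0$ and words $\lambda_0,\mu_0$.
\end{itemize}

\paragraph{The obstruction}
Define
\[
 F_n(y,z,\lambda,\mu;x) = \Psi(y; \lambda\, w(x_1,z) \cdots w(x_n,z)\, \mu),
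\]
where the parameters are $y,z$ and words $\lambda,\mu$ of the same lengths as $\lambda_0,\mu_0$. Each $F_n$ is a minor of some $\Psi_{n'}$, and so belongs to $\cM$.

By the first property, the element $w(x_1,z) \cdots w(x_n,z)$ of $\Gamma_y$ is determined by $y$, $z$ and $\cnt_p(x)$. Hence $F_n$ has the required form. By the other two properties, when the parameters are $(y^0,z^0,\lambda_0,\mu_0)$, the function $F_2$ takes different values at $x = (y^0_\ast,y^0_\ast)$ and $x = (y^0_\ast,b_0)$. Finally, setting $y = v$ and all remaining variables to $v_\ast$ gives the value $\Psi(v;\varepsilon) \notin Q$, and so $F_2$ is not of box type.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We have seen that obstructions rule out junta-triviality. Conversely, suppose that $\cM$ is not junta-trivial and has no priority obstruction. By Lemma~\ref{lem:priority}, there exists $k$ such that all members of $\cM$ which are not of box type are $\OR_k$-free. If $\cM$ is $r$-determined, then such a $k$ can be computed from $|\Sigma|,|\Delta|,r$. Lemma~\ref{lem:modular} gives a modular obstruction of modulus at most $L = L_k$.
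\end{proof}

\section{Reduction to finitely many candidates} \label{sec:finite}

In this section we prove Theorems~\ref{thm:main-decidable} and~\ref{thm:main-templates}. Theorem~\ref{thm:general} bounds the modulus. It remains to bound the number of parameters, and the number of functions $F_n$ that need to be checked.

\begin{lemma} \label{lem:parameters}
If $\cM$ has an obstruction, then it has one of the same kind (and modulus) with $|\Sigma|^2$ parameters.
\end{lemma}
\begin{proof}
Let $u$ be a value of the parameters for which $F_2$ depends on its last coordinate, and let $v$ be one for which $F_2$ takes a value outside $Q$. Introduce new parameters indexed by $\Sigma^2$, and substitute the one with index $(u_i,v_i)$ for $y_i$ in every $F_n$. The new functions are minors of the old ones and have the same form. Both $u$ and $v$ can still be realized, and so the conditions on $F_2$ continue to hold.
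\end{proof}

\begin{lemma} \label{lem:check}
Let $\cM$ be $r$-determined.
\begin{enumerate}[(a)]
\item If $F_n(y;x) = g(y,\first(x))$ belongs to $\cM$ for all $n \le r$, then it does so for all $n$.
\item If $F_n(y;x) = g(y,\cnt_p(x))$ belongs to $\cM$ for all $n \le pr$, then it does so for all $n$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $n$. Let $n$ exceed the stated bound, and consider a minor of $F_n$ of arity at most~$r$. In case~(a), two of the $x_j$ receive the same variable, and deleting the later one does not change the minor. In case~(b), more than $p$ of the $x_j$ receive the same variable, and deleting $p$ of them does not change the minor. In both cases we have a minor of some $F_{n'}$ with $1 \le n' < n$, which belongs to $\cM$. Since $\cM$ is $r$-determined, $F_n \in \cM$.
\end{proof}

\begin{lemma} \label{lem:algorithm}
Given $\Sigma,\Delta,Q,r$ and a membership test for an $r$-determined minion $\cM$, one can decide whether $\cM$ is junta-trivial, and if so, find the smallest possible $K$.
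\end{lemma}
\begin{proof}
Compute the bound $L$ of Theorem~\ref{thm:general}. With $|\Sigma|^2$ parameters, there are finitely many candidate functions $g$ for a priority obstruction, and finitely many for a modular obstruction of modulus at most $L$. Each candidate can be tested using Lemma~\ref{lem:check} and an inspection of $F_2$. By Theorem~\ref{thm:general} and Lemma~\ref{lem:parameters}, $\cM$ is junta-trivial iff all candidates fail.

To find the smallest $K$, we show how to test a given $K$. Suppose that $f \in \cM$ is not of box type and depends on at least $K+1$ coordinates. For each of $K+1$ such coordinates, choose two inputs which differ only in that coordinate and on which $f$ takes different values. Choose also an input on which the value of $f$ is outside $Q$. Collapse $f$ along these $2K+3$ points. None of the $K+1$ coordinates is identified with any other coordinate, since it is the only one at which the corresponding two inputs differ. The resulting minor therefore depends on at least $K+1$ coordinates, and is not of box type.

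Thus $K$ can be tested on the members of $\cM$ of arity at most $|\Sigma|^{2K+3}$. If $\cM$ is junta-trivial, we try $K = 0,1,2,\dots$ until the test succeeds.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main-decidable} and~\ref{thm:main-templates}]
By Lemma~\ref{lem:determined}, in both settings the polymorphisms form an $r$-determined minion for an explicit $r$, and membership can be tested directly. For relation pairs we have $r = |\Sigma|^2$, and we apply Theorem~\ref{thm:general} together with Lemmas~\ref{lem:parameters} and~\ref{lem:algorithm}. For $\Pol(\bA,\bB)$ we apply Theorem~\ref{thm:general} and Lemma~\ref{lem:algorithm} with $Q = \emptyset$.
\end{proof}

\subsection{Certificate version} \label{sec:certificate}

The papers~\cite{Filmus26,Filmus26c} also consider a stricter notion of degeneracy. A \emph{certificate} is an assignment to some subset of the $m$ coordinates all of whose completions belong to $Q$. A polymorphism is of \emph{certificate type} if the values of its constant components form a certificate. Decidability carries over to this notion.

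\begin{corollary} \label{cor:certificate}
Given a relation pair over finite alphabets, it is decidable whether there exists $K$ such that every polymorphism is of certificate type or depends on at most $K$ coordinates.
\end{corollary}
\begin{proof}
For a polymorphism $f$, define $\tilde f\colon (\Sigma^2)^n \to \Delta^2$ by $\tilde f(x,x') = (f(x),f(x'))$, where $x,x' \in \Sigma^n$. The function $\tilde f$ depends on the same coordinates as $f$, and these functions form a minion $\tilde\cM$.

A function $(h,h')\colon (\Sigma^2)^n \to \Delta^2$ has the form $(f(x),f(x'))$ for some function $f$ iff $h(x,x') = h'(x'',x)$ for all $x,x',x''$. A violation of this identity, or of the conditions in the proof of Lemma~\ref{lem:determined}, involves at most two points of $(\Sigma^2)^n$. Hence $\tilde\cM$ is $|\Sigma|^4$-determined.

Let $\tilde Q$ consist of all $(\delta,\delta') \in \Delta^2$ such that the restriction of $\delta$ to $\{i : \delta_i = \delta'_i\}$ is a certificate. If $f$ is of certificate type then $\im \tilde f \subseteq \tilde Q$, since any extension of a certificate is a certificate. For the converse, choose $x,x'$ column by column so that $f(x)_i \neq f(x')_i$ for every non-constant $f_i$. Then $\tilde f(x,x') \in \tilde Q$ states that $f$ is of certificate type. The corollary follows by applying Lemma~\ref{lem:algorithm} to $\tilde\cM$ and $\tilde Q$.
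\end{proof}

\end{document}
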